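# Which Degrees Can the Geometric AIC Select? Sharp Bounds on Ratios of Residuals

Claude

*Autonomous unpublished manuscript*

**Abstract.** The geometric AIC accepts a degenerate model when the ratio of its residual to that of a general model falls below a threshold. We ask how small this ratio can be, over all sets of $N$ points. The models are algebraic hypersurfaces of degrees $j<k$ in $\mathcal R^m$, $m\ge2$, and the residuals are global infima of sums of squared Euclidean distances. For fixed $m,j,k$, the infimum of the ratio is $1+(2\lfloor k/j\rfloor-2+o(1))/\ln N$ if $k\ge2j$, and $1+\Theta(1/N)$ otherwise. Consequently, when degrees $1,\dots,K$ compete, the noise level is estimated from degree $K$, and $N$ is large, the geometric AIC can select exactly the degrees above $K/2$, exact fits aside. To give a lower degree any chance, the penalty must grow like $N/\ln N$. In particular, with 13 or more points the criterion never prefers a line to an ellipse unless the points are exactly collinear. We also find the limiting infimum of the ratio for a point against a plane curve.

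**Keywords:** model selection, degeneracy detection, geometric AIC, algebraic curve fitting, worst-case bounds

## 1. Introduction

### 1.1. Models That Are Never Chosen

A model cannot fit data better than a model that includes it, so residuals alone never reveal degeneracy. Kanatani (1998) introduced the *geometric AIC* to remove this difficulty. It adds to the residual a penalty determined by the dimension and the degrees of freedom of the model. When the noise level is estimated from the more general model, the comparison reduces to a threshold on the ratio of two residuals.

The least one can ask of such a criterion is that *some* noisy data should make it choose the degenerate model. We determine when this requirement is met for algebraic curves and surfaces.

*Example 1.* The first problem in Kanatani's paper is the choice between a line and an ellipse. For $N$ points with identical isotropic noise, his criterion chooses the line if
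$$J_{\rm line}/J_{\rm ellipse}<1+\frac6{N-5}.$$
We shall see that every noncollinear point set satisfies
$$J_{\rm line}/J_{\rm ellipse}\ge1+\frac2{\ln(N-1)}.$$
These inequalities are incompatible for $N\ge13$, however small the noise is.

*Example 2.* His Section 8.3 proposes using the criterion to choose among curves of different degrees. Suppose the candidates are lines, conics, cubics, and quartics. For large $N$, some data select a cubic and some select a quartic. A line or a conic is never selected unless it fits exactly.

### 1.2. Worst-Case Analysis vs. Statistical Analysis

The geometric AIC is derived under a rank condition on the moment matrix. This condition fails when, for example, a conic is fitted to collinear points. It is well known that $\chi^2$ approximations can fail at singularities (Drton 2009), and that the effective degrees of freedom of a nonconvex model can exceed its number of parameters (Janson et al. 2015). Kanatani (2004, 2010) later proposed the geometric MDL and the geometric BIC, whose penalties are heavier for small noise. These studies assume a noise distribution. Our bounds hold for every data set.

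The closest earlier result we know of is one-dimensional. Klusowski (2020) proved a lemma implying that some division of $N$ numbers into two groups removes a fraction of order $1/\ln N$ of their variance. Klusowski and Tian (2021) gave a sequence showing that this order is right. We use their sequence and obtain the constants from a formula of Leinster and Willerton (2013). The bound in Example 1 then follows quickly, because pairs of parallel lines are limits of ellipses (see Chernov et al. 2012).

The sharp result for general degrees requires more. A fitted hypersurface may be singular, and the distances of the data from it need not be small compared with its radii of curvature. Conversely, an extremal data set must resist every polynomial of the higher degree. Sections 4 and 5 overcome these two difficulties.

## 2. Margin between Models

### 2.1. Definition

Let $\mathbf a_1,\dots,\mathbf a_N\in\mathcal R^m$, $m\ge2$, be the data; repetitions are allowed. Let $\mathcal P_k$ be the space of real polynomials of degree at most $k$ in $m$ variables. For $F\ne0$, let $Z(F)$ be its real zero set, and put
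$$J[F]=\sum_{\alpha=1}^N{\rm dist}(\mathbf a_\alpha,Z(F))^2,\qquad J_k=\inf_{0\ne F\in\mathcal P_k}J[F].$$
The distance to the empty set is infinite. The model of degree $k$ has codimension 1 and
$$n_k=\binom{m+k}{m}-1$$
degrees of freedom. For $j<k$ and $N>n_k$, the geometric AIC prefers degree $j$ to degree $k$ if
$$\frac{J_j}{J_k}<1+\frac{2(n_k-n_j)}{N-n_k}\tag{1}$$
(Kanatani 1998, eq. (37)).

**PROBLEM 1** *Determine the* margin
$$\rho_N(j,k)=\inf\{J_j/J_k:\ \mathbf a_1,\dots,\mathbf a_N\in\mathcal R^m,\ J_j>0\},$$
*where the ratio is infinite if $J_k=0$.*

A rule $J_j/J_k<\tau$ accepts some data with $J_j>0$ if and only if $\tau>\rho_N(j,k)$.

*Remark 1.* Each $\sqrt{J_k}$ is a 1-Lipschitz function of the data. Hence, the acceptance region is open, and it has positive probability under isotropic Gaussian noise unless it is empty. If $J_k=0$, a limit of normalized minimizing polynomials vanishes at all the data. For $N>n_k$, such data form a null set.

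*Remark 2.* A positive definite covariance matrix common to all the data reduces to the identity by a linear change of coordinates. This preserves degrees, so our results also hold for the corresponding Mahalanobis distance.

### 2.2. Main Results

**THEOREM 1** *Fix $m\ge2$ and $1\le j<k$, and let $p=\lfloor k/j\rfloor$. If $p\ge2$, then*
$$\rho_N(j,k)=1+\frac{2(p-1)+o(1)}{\ln N}\qquad(N\to\infty).\tag{2}$$
*If $p=1$ and $N\ge2n_k+2$, then*
$$1+\frac{n_{k-j}}{N-n_{k-j}}\le\rho_N(j,k)\le1+\frac{2n_{k-j}}{N-1-2n_{k-j}}.\tag{3}$$

Now let degrees $1,\dots,K$ compete, with $N>n_K$ and $J_K>0$. Up to a common term, the geometric AIC of degree $j$ is
$$J_j+2n_j\hat\epsilon^2,\qquad\hat\epsilon^2=\frac{J_K}{N-n_K}.\tag{4}$$

**THEOREM 2**

1. *If $j\le K/2$ and $N>n_K+(n_K-n_j)\bigl(2m-2+m\ln(N-1)\bigr)$, degree $j$ does not minimize (4) for any data with $J_K>0$.*
2. *If $K/2<j\le K$ and $N\ge2n_K+2$, degree $j$ is the unique minimizer of (4) on a nonempty open set of such data.*

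Finally, let $J_{\rm pt}=\min_{\mathbf c}\sum_\alpha\|\mathbf a_\alpha-\mathbf c\|^2$ be the residual of the point model. Define $\rho_N({\rm pt},k)$ as in Problem 1.

**THEOREM 3** *Let $m=2$, $k\ge1$, and $c_k=\frac12-\frac k{2\pi}\sin\frac\pi k$. Then $\rho_N({\rm pt},k)\ge1/c_k$ for all $N$, and $\rho_N({\rm pt},k)\to1/c_k$ as $N\to\infty$.*

Section 3 gives preliminaries, and Section 4 proves the lower bound in eq. (2). Theorems 1 and 2 are completed in Section 5, and Theorem 3 is proved in Section 6.

## 3. Parallel Copies

### 3.1. Clustering on a Line

For $\mathbf y\in\mathcal R^\ell$, let $Q_p(\mathbf y)$ be the minimum of $\sum_\beta{\rm dist}(y_\beta,T)^2$ over sets $T$ of at most $p$ real numbers. We need the one-dimensional results of Section 1.2 in the following form.

**LEMMA 1** *For $\ell\ge2$, there are numbers $E_\ell$ satisfying*
$$1\le E_\ell\le1+\tfrac12\ln(\ell-1),\qquad E_\ell=\tfrac12\ln\ell+O(1),$$
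*with the following properties.*

1. *$Q_2(\mathbf y)\le(1-1/E_\ell)Q_1(\mathbf y)$ for all $\mathbf y\in\mathcal R^\ell$.*
2. *Some $\mathbf y^*\in\mathcal R^\ell$ has $\|\mathbf y^*\|^2=E_\ell$ and $Q_p(\mathbf y^*)\ge E_\ell-(p-1)$ for all $p\ge1$.*

**Proof:** For $1\le i<\ell$, let $\mathbf u_i$ be the unit vector in the direction of $(1_{\beta\le i}-i/\ell)_{\beta=1}^\ell$. These vectors form a basis of the subspace with coordinate sum zero. Direct calculation gives
$$(\mathbf u_i,\mathbf u_{i'})=e^{-|t_i-t_{i'}|},\qquad t_i=\frac12\ln\frac i{\ell-i}.$$
Let $\mathbf y^*$ be the vector in this subspace with $(\mathbf y^*,\mathbf u_i)=1$ for all $i$, and put $E_\ell=\|\mathbf y^*\|^2$.

Let $I$ be a nonempty set of indices. The squared norm of the projection of $\mathbf y^*$ onto the span of $\{\mathbf u_i\}_{i\in I}$ is the sum of the entries of the inverse Gram matrix. By Theorem 4 of Leinster and Willerton (2013), this sum equals
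$$1+\sum_d\tanh(d/2),\tag{5}$$
where $d$ runs over the gaps between consecutive members of $\{t_i\}_{i\in I}$. For the full index set, the gaps sum to $\ln(\ell-1)$, and the $i$th gap is at most $\frac12(1/i+1/(\ell-i-1))$. The estimates of $E_\ell$ follow from $x-x^3/3\le\tanh x\le x$ for $x\ge0$.

For (1), we may assume that $\mathbf y\ne\mathbf 0$ is nonincreasing and has sum zero. Then $\mathbf y=\sum\lambda_i\mathbf u_i$ with $\lambda_i\ge0$. Let $g=\max_i(\mathbf y,\mathbf u_i)$. We have
$$\|\mathbf y\|^2\le g\sum\lambda_i=g(\mathbf y,\mathbf y^*)\le g\|\mathbf y\|\sqrt{E_\ell}.$$
For the maximizing $i$, the coordinates of $g\mathbf u_i$ take two values. Hence,
$$Q_2(\mathbf y)\le\|\mathbf y\|^2-g^2\le(1-1/E_\ell)\|\mathbf y\|^2.$$

For (2), the partial sums of $\mathbf y^*$ are $\sqrt{i(\ell-i)/\ell}$. They are concave in $i$, so $\mathbf y^*$ is decreasing. Rounding its coordinates to the nearest of $p$ values gives a sequence with at most $p-1$ jumps. This sequence lies in the span of the constant vector and at most $p-1$ of the $\mathbf u_i$. Since (5) is at most $|I|$, its squared distance from $\mathbf y^*$ is at least $E_\ell-(p-1)$. □

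### 3.2. Bounds for Finite $N$

**PROPOSITION 1** *For $N\ge3$, all data satisfy*
$$J_1\ge\Bigl(1+\frac2{\ln(N-1)}\Bigr)J_2,\tag{6}$$
$$J_j\ge\Bigl(1+\frac2{2m-2+m\ln(N-1)}\Bigr)J_{2j}.\tag{7}$$
*For $m=2$, eq. (6) also holds with $J_2$ replaced by the infimum over ellipses.*

**Proof:** Let $y_\alpha$ be the signed distances from a best hyperplane. By Lemma 1, some pair of parallel hyperplanes has residual at most $(1-1/E_N)J_1$. This gives eq. (6). In the plane, the distance from a fixed point to a pair of parallel lines is a limit of its distances to increasingly long ellipses, which gives the last assertion.

Next, take $f\in\mathcal P_j$ with $J[f]<\infty$, and let $\hat{\mathbf a}_\alpha\in Z(f)$ be nearest to $\mathbf a_\alpha$. For some coordinate vector $\mathbf e$, the numbers $y_\alpha=(\mathbf e,\mathbf a_\alpha-\hat{\mathbf a}_\alpha)$ satisfy $\|\mathbf y\|^2\ge J[f]/m$. Let $\{s,s'\}$ attain $Q_2(\mathbf y)$. The polynomial $f(\mathbf x-s\mathbf e)f(\mathbf x-s'\mathbf e)$ vanishes at all $\hat{\mathbf a}_\alpha+s\mathbf e$ and $\hat{\mathbf a}_\alpha+s'\mathbf e$. Thus,
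$$J_{2j}\le J[f]-\|\mathbf y\|^2+Q_2(\mathbf y)\le\Bigl(1-\frac1{mE_N}\Bigr)J[f].$$
Taking the infimum over $f$ gives eq. (7). □

## 4. Lower Bound on the Margin

Compared with eq. (2), eq. (7) loses a factor of $m$. To recover it, we view $f$ around each datum on the scale of that datum's distance from $Z(f)$. If $f$ nearly depends on one coordinate there, a displaced copy gives the full gain. If not, a directional derivative of $f$ vanishes close to the datum.

### 4.1. Splitting of Zeros

A real zero without a sign change may disappear under perturbation. We repair this by subtracting a small multiple of a derivative. The same operation was used by Nuij (1968) to split multiple roots of hyperbolic polynomials.

**LEMMA 2** *There is a constant $C$, depending only on $j$, with the following property. If $\phi\ne0$ is a real univariate polynomial of degree at most $j$, $\phi(y_0)=0$, and $s\ne0$, then $\phi-s\phi'$ takes both signs in the interval $|y-y_0|<C|s|$.*

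**Proof:** Put $h(t)=e^{-t}\phi(y_0+st)$. By equivalence of norms on polynomials of degree at most $j$, there is a constant $A=A(j)$ such that
$$|h(t)|\le A(1+t)^je^{-t}\max_{[0,1]}|h|,\qquad t\ge0.$$
Choose $C>1$ with $A(1+C)^je^{-C}<1$. Since $h(0)=0$ and $|h(C)|<\max_{[0,1]}|h|$, the function $h$ is not monotone on $[0,C]$. Hence, $h'(t)=-e^{-t}(\phi-s\phi')(y_0+st)$ takes both signs in $(0,C)$. □

*Remark 3.* Given $0\ne F\in\mathcal P_k$, choose $\mathbf e$ at which its highest-degree part is nonzero. By Lemma 2, $F-s(\mathbf e,\nabla F)$ takes both signs within distance $O(|s|)$ of every zero of $F$. Finitely many such sign changes survive all sufficiently small perturbations. Thus, $J_k$ is unchanged if we restrict $F$ to a dense subset of $\mathcal P_k$, such as the polynomials defining nonsingular irreducible hypersurfaces.

### 4.2. A Local Alternative

For $0<\eta<1$ and $\mathbf v\in\mathcal R^m$, define
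$$T_{\mathbf v}P(\mathbf x)=P(\mathbf x-\mathbf v)-\eta\,(\mathbf v,\nabla P(\mathbf x-\mathbf v)).$$
This operation preserves the highest-degree part of $P$.

Let $\sigma(P)$ be the infimum of the radii of the open balls centered at $\mathbf 0$ in which $P$ takes both signs; put $\sigma(P)=\infty$ if there is none. Then ${\rm dist}(\mathbf 0,Z(P))\le\sigma(P)$. Since strict signs persist under perturbation, $\sigma$ is upper semicontinuous on $\mathcal P_j$.

Write $\mathbf v=s\mathbf e$ with $s>0$ and $\|\mathbf e\|=1$. Let $\nu$ be the product of $ds/s$ and the uniform probability measure on the unit sphere. It is invariant under rotations and dilations. With $x_+=\max(x,0)$, put
$$G(P,\mathbf v)=\bigl(1-\sigma(T_{\mathbf v}P)^2\bigr)_+\,1_{\eta\le\|\mathbf v\|\le1/\eta},\qquad\Gamma(P)=\int G(P,\mathbf v)\,d\nu(\mathbf v).$$
By Fatou's lemma, $\Gamma$ is lower semicontinuous.

**LEMMA 3** *Given $m$, $j$, and $\xi>0$, there are $\eta\in(0,1)$ and finitely many vectors $\mathbf e_1,\dots,\mathbf e_B$ such that every nonzero $P\in\mathcal P_j$ with a zero on the unit sphere satisfies at least one of the following:*

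*(a) $\Gamma(P)>1-\xi$.*

*(b) For some $i$, the polynomial $(\mathbf e_i,\nabla P)$ takes both signs in the ball $\|\mathbf x\|<1/2$.*

**Proof:** First, suppose $P(\mathbf x)=\phi((\mathbf n,\mathbf x))$ for a unit vector $\mathbf n$. Reversing $\mathbf n$ if necessary, we have $\phi(-b)=0$ for some $b\in[0,1]$. With $t=(\mathbf n,\mathbf v)$,
$$T_{\mathbf v}P(\mathbf x)=(\phi-\eta t\phi')((\mathbf n,\mathbf x)-t).$$
For $t>0$, Lemma 2 gives $\sigma(T_{\mathbf v}P)\le|t-b|+C\eta t$. Hence, $\Gamma(P)\ge H_\eta(b)$, where
$$H_\eta(b)=\int_{t>0,\ \eta\le\|\mathbf v\|\le1/\eta}\bigl(1-(|t-b|+C\eta t)^2\bigr)_+\,d\nu(\mathbf v).$$
This function is continuous in $b$ and independent of $\mathbf n$. As $\eta\downarrow0$, it increases to
$$\frac12\int_0^\infty\bigl(1-(t-b)^2\bigr)_+\frac{dt}t,$$
which equals 1 for $b=1$ and is infinite for $0\le b<1$. By compactness of $[0,1]$, we can fix $\eta$ so that $H_\eta>1-\xi$ throughout. Then (a) holds for every $P$ of this form.

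If $P$ is not of this form, its gradients at two points of the ball $\|\mathbf x\|<1/2$ are linearly independent. Indeed, otherwise all derivatives orthogonal to one fixed direction would vanish on the ball, and hence identically. So $(\mathbf e,\nabla P)$ takes both signs in the ball for some $\mathbf e$.

Both conclusions are open conditions on $P$ and are unchanged by multiplying $P$ by a nonzero constant. The polynomials of unit norm with a zero on the unit sphere form a compact set. A finite subcover gives $\mathbf e_1,\dots,\mathbf e_B$. □

### 4.3. Random Displacements

**PROPOSITION 2** *If $p=\lfloor k/j\rfloor\ge2$, then, uniformly over all data,*
$$J_k\le\Bigl(1-\frac{2(p-1)-o(1)}{\ln N}\Bigr)J_j.$$

**Proof:** Fix $0<\xi<1/2$ and apply Lemma 3. We may assume $J_j>0$. Take $f\in\mathcal P_j$ with $J=J[f]<\infty$, and put $r_\alpha={\rm dist}(\mathbf a_\alpha,Z(f))$.

Set aside the indices with $r_\alpha^2<\xi J/N$; together they contribute at most $\xi J$ to $J$. For each remaining index, the polynomial
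$$P_\alpha(\mathbf x)=f(\mathbf a_\alpha+r_\alpha\mathbf x)$$
has a zero on the unit sphere, so it satisfies (a) or (b).

*Case 1: The indices satisfying (b) contribute at least $\xi J$.* A single $\mathbf e_i$ then serves a set of indices contributing at least $\xi J/B$. The nonzero polynomial $(\mathbf e_i,\nabla f)$ vanishes within distance $r_\alpha/2$ of each corresponding datum. Its product with $f$ has degree less than $2j\le k$. Therefore,
$$J_k\le\Bigl(1-\frac{3\xi}{4B}\Bigr)J.\tag{8}$$

*Case 2: Otherwise.* The indices satisfying (a) contribute at least $(1-2\xi)J$. The shell
$$\eta\sqrt{\xi J/N}\le\|\mathbf v\|\le\sqrt J/\eta$$
has $\nu$-measure $\Lambda=\ln(\eta^{-2}\sqrt{N/\xi})=\frac12\ln N+O(1)$. Draw $\mathbf v_1,\dots,\mathbf v_{p-1}$ independently from $\nu/\Lambda$ on this shell, and let
$$F=f\prod_{i=1}^{p-1}T_{\mathbf v_i}f.$$
This is a nonzero polynomial of degree at most $pj\le k$.

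Fix an index $\alpha$ satisfying (a), and put $X_i=G(P_\alpha,\mathbf v_i/r_\alpha)$. The identity
$$(T_{\mathbf v}f)(\mathbf a_\alpha+r_\alpha\mathbf x)=(T_{\mathbf v/r_\alpha}P_\alpha)(\mathbf x)$$
implies
$${\rm dist}(\mathbf a_\alpha,Z(F))^2\le r_\alpha^2\bigl(1-\max_iX_i\bigr).\tag{9}$$
The sampling shell contains all $\mathbf v$ with $\eta r_\alpha\le\|\mathbf v\|\le r_\alpha/\eta$. Dilation invariance therefore gives
$$E[X_i]=\frac{\Gamma(P_\alpha)}\Lambda>\frac{1-\xi}\Lambda,\qquad\Pr(X_i>0)\le\frac{2\ln(1/\eta)}\Lambda.$$
Since $0\le X_i\le1$, we have $\max_iX_i\ge\sum_iX_i-\sum_{i<i'}1_{X_i>0,\,X_{i'}>0}$. By independence,
$$E[\max_iX_i]\ge\frac{(p-1)(1-\xi)}\Lambda-O(\Lambda^{-2}).$$
No distance increases, because $Z(F)\supset Z(f)$. Summing eq. (9), we find for large $N$ that some choice of the $\mathbf v_i$ gives
$$J_k\le J[F]\le\Bigl(1-\frac{(1-2\xi)(1-\xi)(p-1)}\Lambda+O(\Lambda^{-2})\Bigr)J.\tag{10}$$

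All constants depend only on $m,j,k,\xi$. For large $N$, the bound (8) is stronger than (10), so the bound on $J_k$ in (10) holds in both cases. Take the infimum over $f$. Since $\xi$ is arbitrary, the proposition follows. □

## 5. Upper Bound on the Margin

### 5.1. Data on Short Normal Segments

Let $1\le j\le k$ and $p=\lfloor k/j\rfloor$. Write $\mathbf x=(\mathbf x',x_m)$, and take
$$f(\mathbf x)=x_m-x_1^j.$$
Its zero set is parameterized by $\mathbf b(\mathbf x')=(\mathbf x',x_1^j)$. The space $W_D=\{g\circ\mathbf b:g\in\mathcal P_D\}$ has dimension at most $n_D+1$.

Choose $M>n_k$ points $\mathbf x'_1,\dots,\mathbf x'_M$ with the following property:

$(*)$ *For $0\le D\le k$, a nonzero member of $W_D$ vanishes at no more than $n_D$ of these points.*

This is possible because the determinant of a basis of $W_D$, evaluated at $\dim W_D$ points, is a nonzero polynomial in those points. We need only avoid the zeros of finitely many such determinants.

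Put $\mathbf b_i=\mathbf b(\mathbf x'_i)$ and $\mathbf n_i=\nabla f(\mathbf b_i)/\|\nabla f(\mathbf b_i)\|$. Given $\mathbf y\in\mathcal R^\ell$ and $\delta>0$, define the data
$$\mathbf a_{i\beta}=\mathbf b_i+\delta y_\beta\mathbf n_i,\qquad1\le i\le M,\quad1\le\beta\le\ell.\tag{11}$$
If $N>M\ell$, add copies of $\mathbf b_1$. In either case,
$$J_j\le J[f]\le\delta^2M\|\mathbf y\|^2.\tag{12}$$

**LEMMA 4** *For these data,*
$$\liminf_{\delta\to0}J_k/\delta^2\ge(M-n_k)\,Q_p(\mathbf y).$$
*If $p=1$, the factor $M-n_k$ can be replaced by $M-n_{k-j}$.*

**Proof:** Added points cannot decrease $J_k$, so we omit them. Take a sequence $\delta\to0$ realizing the lower limit; we pass to subsequences freely. Choose $F_\delta\in\mathcal P_k$ of unit norm with $J[F_\delta]\le J_k+\delta^3$. By eq. (12), $J[F_\delta]=O(\delta^2)$. A point of $Z(F_\delta)$ nearest to $\mathbf a_{i\beta}$ therefore has the form $\mathbf b_i+\delta\mathbf w_{i\beta}(\delta)$ with $\mathbf w_{i\beta}(\delta)$ bounded. We may assume that $\mathbf w_{i\beta}(\delta)\to\mathbf w_{i\beta}$ and $F_\delta\to F_0\ne0$.

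Taylor expansion in $x_m$ gives
$$F_\delta(\mathbf x)=\sum_{s=0}^kA_{s,\delta}(\mathbf x')f(\mathbf x)^s,\qquad A_{s,\delta}\in W_k,$$
and $A_{s,\delta}\to A_{s,0}$. Let $q$ be the first index with $A_{q,0}\ne0$. Then $F_0=f^qg$ with $\deg g\le k-qj$. Thus,
$$q\le p,\qquad A_{q,0}=g\circ\mathbf b\in W_{k-qj}.\tag{13}$$

Fix a norm on $W_k$ and put $\kappa_\delta=\max_s\delta^s\|A_{s,\delta}\|$. We may assume that $\delta^sA_{s,\delta}/\kappa_\delta\to h_s\in W_k$ for every $s$. The $h_s$ are not all zero. Since $\kappa_\delta/\delta^q$ is bounded away from zero, $h_s=0$ for $s>q$.

Evaluate $F_\delta/\kappa_\delta$ at the nearest points and let $\delta\to0$. Because $f(\mathbf b_i+\delta\mathbf w_{i\beta}(\delta))/\delta\to(\nabla f(\mathbf b_i),\mathbf w_{i\beta})$, we obtain
$$\sum_{s=0}^qh_s(\mathbf x'_i)z^s=0\quad\text{at}\quad z=\|\nabla f(\mathbf b_i)\|\,(\mathbf n_i,\mathbf w_{i\beta}).\tag{14}$$

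Call $i$ *exceptional* if all coefficients in eq. (14) vanish. By $(*)$, at most $n_k$ indices are exceptional. For any other $i$, the numbers $(\mathbf n_i,\mathbf w_{i\beta})$ take at most $p$ values. The contribution of this $i$ to $\lim J[F_\delta]/\delta^2$ is therefore
$$\sum_\beta\|y_\beta\mathbf n_i-\mathbf w_{i\beta}\|^2\ge\sum_\beta\bigl(y_\beta-(\mathbf n_i,\mathbf w_{i\beta})\bigr)^2\ge Q_p(\mathbf y).$$
This proves the first assertion.

Suppose $p=1$. Since $M>n_k$, some $i$ is not exceptional. For this $i$, the polynomial in eq. (14) is nonzero and has a root. Hence, $q=1$ and $h_1\ne0$. By its definition, $h_1$ is a scalar multiple of $A_{1,0}$, so it belongs to $W_{k-j}$ by eq. (13). Property $(*)$ now bounds the number of exceptional indices by $n_{k-j}$. □

### 5.2. Evaluation of the Margin

**Proof of Theorem 1:** Let $p\ge2$. Proposition 2 gives the lower bound in eq. (2). For the upper bound, use the data (11) with
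$$M=\lceil(\ln N)^2\rceil,\qquad\ell=\lfloor N/M\rfloor,\qquad\mathbf y=\mathbf y^*.$$
For each large $N$, let $\delta\to0$. Eq. (12) and Lemmas 1 and 4 show that $J_k>0$ for small $\delta$ and that
$$\rho_N(j,k)\le\frac{ME_\ell}{(M-n_k)(E_\ell-p+1)}=1+\frac{2(p-1)}{\ln N}+O\Bigl(\frac{\ln\ln N}{(\ln N)^2}\Bigr).$$

Let $p=1$. Given any fit of degree $j$, some nonzero polynomial in $\mathcal P_{k-j}$ vanishes at the $n_{k-j}$ data farthest from it. Multiplying by this polynomial shows that $J_k\le(1-n_{k-j}/N)J_j$. This is the lower bound in eq. (3).

For the upper bound, take $M=\lfloor N/2\rfloor$ and $\mathbf y=(1,-1)$. Then
$$J_j\le2M\delta^2,\qquad J_k\ge(2M-2n_{k-j}-o(1))\delta^2\qquad(\delta\to0).\tag{15}$$
Since $2M\ge N-1$, the upper bound follows. □

**Proof of Theorem 2:** In (1), we have $J_{2j}\ge J_K$. Eq. (7) and the assumption on $N$ give
$$J_j-J_K\ge\frac{2J_K}{2m-2+m\ln(N-1)}>2(n_K-n_j)\hat\epsilon^2.$$
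So degree $K$ has a smaller value of (4) than degree $j$.

For (2), note that the number of monomials of degree exactly $D$ strictly increases with $D$, because $m\ge2$. Hence,
$$n_k-n_j\ge n_{k-j}+1\qquad(k>j).\tag{16}$$
Since $j>K-j$, it follows that $n_K\ge2n_{K-j}+1$. This also holds for $j=K$, as $n_0=0$.

Use the data of eq. (15), with $(*)$ imposed for all $D\le K$. Then eq. (15) holds for every $j\le k\le K$. Taking $k=K$ gives $\hat\epsilon^2\ge(1-o(1))\delta^2$. For $k>j$ and small $\delta$, eqs. (15) and (16) yield
$$J_j-J_k\le(2n_{k-j}+o(1))\delta^2<2(n_k-n_j)\hat\epsilon^2.$$
Thus, degree $j$ beats all higher degrees.

Now let $D<j$. By $(*)$, a member of $\mathcal P_D$ vanishing at all the $\mathbf b_i$ vanishes on $Z(f)$. It is then divisible by $f$, and hence zero. By Remark 1, $J_D$ stays bounded away from zero as $\delta\to0$. Since $J_j$ and $\hat\epsilon^2$ are $O(\delta^2)$, degree $j$ also beats all lower degrees. These strict inequalities persist in a neighborhood of the data. □

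## 6. Point Model

**Proof of Theorem 3:** Consider $k$ lines through the origin with successive angles $\gamma_1,\dots,\gamma_k\ge0$, where $\sum\gamma_i=\pi$. The mean squared distance to their union from a uniform point on the unit circle is
$$\frac2\pi\sum_i\int_0^{\gamma_i/2}\sin^2t\,dt=\frac1{2\pi}\sum_i(\gamma_i-\sin\gamma_i)\ge c_k.\tag{17}$$
The inequality follows from concavity of the sine on $[0,\pi]$, and equality holds for equal angles. Averaging over rotations of $k$ equiangular lines through the centroid of the data gives $J_k\le c_kJ_{\rm pt}$.

For the converse, fix $M>k$ and let $R$ be a large integer. For $i=1,\dots,M$, place $R^{2i}$ equally spaced points on the circle of radius $R^{-i}$ about the origin. Then $J_{\rm pt}=M$. Choose $F_R\in\mathcal P_k$ with $J[F_R]\le J_k+1/R$, and let $F_{R,i}$ be $F_R(R^{-i}\mathbf x)$ scaled to unit norm. Along a subsequence realizing $\liminf_{R\to\infty}J_k$, we may assume that $F_{R,i}\to\Phi_i\ne0$ for each $i$.

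We use the usual Newton polygon argument. Let $d_i^-$ and $d_i^+$ be the lowest and highest degrees occurring in $\Phi_i$. Up to normalization, passing from $F_{R,i}$ to $F_{R,i+1}$ multiplies the part of degree $s$ by $R^{-s}$. Parts of degree above $d_i^-$ thus become negligible beside the part of degree $d_i^-$, so $d_{i+1}^+\le d_i^-$. Consequently, $\sum_i(d_i^+-d_i^-)\le k$, and at least $M-k$ of the $\Phi_i$ are homogeneous.

For such an $i$, the set $Z(\Phi_i)$ lies in a union $U$ of $k$ lines through the origin. By compactness, the zeros of $F_{R,i}$ in the closed disk of radius 2 lie within $o(1)$ of $U$. Every unit vector $\mathbf x$ is within distance 1 of $U$, so
$${\rm dist}(\mathbf x,Z(F_{R,i}))\ge{\rm dist}(\mathbf x,U)-o(1)$$
uniformly on the unit circle. The contribution of the $i$th circle to $J[F_R]$ is the average of ${\rm dist}(\mathbf x,Z(F_{R,i}))^2$ over $R^{2i}$ equally spaced unit vectors. By eq. (17), it is at least $c_k-o(1)$. Hence, $\liminf J_k\ge(M-k)c_k$.

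Adding a datum at the centroid preserves $J_{\rm pt}$ and does not decrease $J_k$. So $\rho_N({\rm pt},k)$ is nonincreasing in $N$, and its limit is at most $M/((M-k)c_k)$. Now let $M\to\infty$. □

## 7. Consequences for Model Selection

### 7.1. Geometric AIC

*Example 3.* Comparing our bounds with eq. (37) of Kanatani (1998), we obtain the following conclusions for all data that the stronger model does not fit exactly.

| Stronger model | General model | AIC threshold | Lower bound on the ratio | Never chosen for |
|---|---|---|---|---|
| Line in $\mathcal R^2$ | Ellipse or conic | $1+6/(N-5)$ | $1+2/\ln(N-1)$ | $N\ge13$ |
| Plane in $\mathcal R^3$ | Quadric | $1+12/(N-9)$ | $1+2/\ln(N-1)$ | $N\ge29$ |
| Point in $\mathcal R^2$ | Conic | $3+16/(N-5)$ | $2\pi/(\pi-2)$ | $N\ge12$ |

*Remark 4.* Knowing the noise level $\epsilon$ helps little. A line is then preferred to a conic if $J_1-J_2<6\epsilon^2$. By eq. (6), this requires $J_1<(6+3\ln(N-1))\epsilon^2$. For small noise, a correct line model has mean residual about $(N-2)\epsilon^2$.

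### 7.2. Other Penalties

Consider any rule that accepts degree $j$ when
$$J_j-J_k<\lambda_N\hat\epsilon^2,\qquad\hat\epsilon^2=J_k/(N-n_k).$$
Its acceptance region is nonempty exactly when $\lambda_N>(N-n_k)(\rho_N(j,k)-1)$. For $k\ge2j$, Theorem 1 shows that this critical penalty is
$$\bigl(2\lfloor k/j\rfloor-2+o(1)\bigr)\frac N{\ln N}.$$
Replacing the AIC's factor 2 by a larger constant, or by $\ln N$, therefore leaves the region empty for large $N$.

The geometric MDL and the geometric BIC (Kanatani 2004, 2010) replace that factor by $\ln(L^2/\epsilon^2)$, where $L$ is a reference length. Suppose $\epsilon$ is estimated from the conic and $\hat\epsilon>0$. By eq. (6), they can prefer a line only if
$$\frac{\hat\epsilon}L<\exp\Bigl(-\frac{N-5}{3\ln(N-1)}\Bigr).$$
For $N=300$, this requires $\hat\epsilon<4\times10^{-8}L$.

## 8. Concluding Remarks

### 8.1. Summary

Doubling the degree of an algebraic model removes a fraction of at least $(2-o(1))/\ln N$ of the residual on every data set, and the constant 2 is best possible in every degree and dimension. We have extended this to all pairs $k\ge2j$ and shown that a smaller increase of degree guarantees only a fraction of order $1/N$. For large $N$, these bounds and their extremal examples determine exactly which degrees the geometric AIC can select.

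### 8.2. Remaining Issues

The two sides of eq. (3) differ asymptotically by a factor of 2 in their excess over 1, and we have not found the exact constant. Nor do we claim that the values of $N$ in Example 3 are the smallest possible. A threshold above the margin makes selection possible, but does not by itself make selection reliable.

Our results concern globally minimized geometric distances with a common covariance matrix. They need not hold for a local minimum, for a first-order approximation of the distance, or for conics of bounded elongation. They also do not apply to Kanatani's planarity and rotation tests, which compare different models. Finding the margins for those tests, and for covariance matrices that vary from point to point, remains open here.
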